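# A Sharp Lag-Window Threshold for Permutation SHAP Derivatives in Gaussian One-Factor Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Chen and Fu score grouped features by derivatives of Permutation SHAP values, and show that in a linear model the score equals the coefficient block. We ask how much of this guarantee survives for nonlinear models. The design consists of $p$ Gaussian series with equal loadings on one factor, each observed through $m$ lags. The eigenvalues of the factor window's covariance are bounded above and away from zero. Let $\mathcal I$ be the mutual information between one lag block and the factor window, and let $p$ be large. If $\mathcal I\ge(1+\epsilon)\log p$, every linear model with at most $p/2$ relevant blocks has a smooth approximation with nearly the same predictions and relevant gradients, whose exact SHAP derivatives for those blocks are smaller by a factor $e^{-cp}$ **at every input**. If $\mathcal I\le(1-\epsilon)\log p$, the largest SHAP derivative controls the largest gradient up to a factor $e^{o(p)}$, for every bounded model with bounded continuous gradient. Exponential loss therefore begins at $\mathcal I\sim\log p$, however weak the fixed correlation between the series is.

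## 1 Introduction

Feature selection with mirror statistics needs a score that is symmetric for null features and large for relevant ones. The Permutation SHAP Gaussian Mirror (PSGM) of Han, Chen and Fu [1] uses the derivative $\boldsymbol\psi_j$ of the SHAP value [2] of a lag block with respect to that block. Their Proposition 5 shows that $\boldsymbol\psi_j=\boldsymbol\beta_j$ for a linear model, regardless of the dependence between blocks. The intended application is to neural networks, so it matters whether a nonlinear model that uses a block must also give it a sizeable score.

Earlier work shows that SHAP values *at the data points* can mislead. Slack et al. [3] manipulate them by changing the model away from the data, and Miroshnikov et al. [4] show that they can be unbounded in terms of prediction error. The closest work is that of Bhattacharjee, Frohnapfel and von Luxburg [5]. They prove that a feature is unused if its SHAP value vanishes on the whole product of the marginal supports. They also give a robust version with polynomial loss, but only after replacing the background distribution by a product distribution. PSGM keeps the dependent background, and for such backgrounds [5] gives no quantitative bound.

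We study this question for lagged series with a common factor, a Gaussian simplification of the latent factor design in [1]. The answer depends on the length of the lag window. Informally, a long window lets a model recognize which blocks came from the same background draw. The model can then arrange for the terms in the SHAP average to cancel.

The paper makes three contributions. Above an explicit information threshold, we construct accurate models whose relevant SHAP derivatives are exponentially small everywhere (Theorem 1). Below the same threshold, we rule out exponential loss (Theorem 2). We then transfer both results to mirrored inputs with independent standard Gaussian mirror noise (Corollary 2). All proofs are in Appendix A.

**Notations:** An input is $\boldsymbol x=(\boldsymbol x_1,\dots,\boldsymbol x_p)$ with blocks $\boldsymbol x_j\in\mathbb R^m$, and $\nabla_j$ is the gradient in block $j$. The norm $\|\cdot\|$ is Euclidean for vectors and total variation for signed measures, so a probability measure has norm one. We write $|b|$ for the variation measure of $b$, and $\|\cdot\|_\infty$ for the supremum over all inputs. The $L^2$ norm refers to the data distribution.

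## 2 Background

### 2.1 Permutation SHAP Derivative

Let $\mathcal F$ be the class of bounded functions on $(\mathbb R^m)^p$ with bounded continuous gradient. Let $S$ be the set of predecessors of $j$ in a uniformly random ordering of the blocks, and let $X'$ be an independent draw from the data distribution. As in [1],
$$
\Phi_j(\boldsymbol x)=\mathbb E\big[f(\boldsymbol x_{S\cup\{j\}},X'_{-(S\cup\{j\})})-f(\boldsymbol x_S,X'_{-S})\big],\qquad \boldsymbol\psi_j=\nabla_j\Phi_j .
$$
We define the **loss factor** $K$ as the smallest constant such that
$$
\|\nabla_jf\|_\infty\le K\,\|\boldsymbol\psi_j\|_\infty\qquad\text{for all }f\in\mathcal F .
$$
For linear models the two norms are equal. PSGM averages $\boldsymbol\psi_j$ over explained points, and every such average is at most $\|\boldsymbol\psi_j\|_\infty$ in norm. A lower bound on $K$ therefore cannot be avoided by choosing other explained points.

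### 2.2 Lagged One-Factor Design

Throughout, the blocks of one observation are
$$
X_j=F+E_j,\qquad F\sim N(0,\Gamma),\qquad E_j\sim N(0,I_m),\qquad \gamma_-I_m\preceq\Gamma\preceq\gamma_+I_m. \tag{1}
$$
Here $F,E_1,\dots,E_p$ are independent, and $0<\gamma_-\le\gamma_+$ are fixed. By symmetry, $K$ does not depend on $j$. The mutual information between $X_j$ and $F$ is
$$
\mathcal I=\tfrac12\log\det(I_m+\Gamma).
$$
Model (1) covers lag windows of any stationary Gaussian factor whose spectral density is bounded above and away from zero. For a white-noise factor and correlation $\rho$ between series, $\mathcal I=\log p$ at the window length
$$
m^*=\frac{2\log p}{\log\{1/(1-\rho)\}}.
$$

Let $P$ be the law of $F$, let $\mu_r$ be the joint law of $r$ blocks, and put $\nu=\mu_1$. The density of $N(\boldsymbol u,I_m)$ with respect to $\nu$ is
$$
\ell(\boldsymbol x\mid\boldsymbol u)=\exp\big\{\mathcal I+\tfrac12\boldsymbol x^\top(I_m+\Gamma)^{-1}\boldsymbol x-\tfrac12\|\boldsymbol x-\boldsymbol u\|^2\big\}. \tag{2}
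$$
The blocks indexed by a set $B$ then have density $\ell_B=\int\prod_{i\in B}\ell(\boldsymbol x_i\mid\boldsymbol u)\,P(d\boldsymbol u)$ with respect to $\nu^{\otimes B}$.

### 2.3 Recovering the Gradient

For a bounded function $g$ of $d$ blocks, define
$$
A_dg(\boldsymbol x)=\frac1{d+1}\sum_{S\subseteq[d]}\binom d{|S|}^{-1}\int g(\boldsymbol x_S,\boldsymbol y)\,\mu_{d-|S|}(d\boldsymbol y).
$$
This operator was shown to be injective in [5]. We need its inverse explicitly. For a partition $\pi$ of a set of blocks, let $\mu_\pi$ be the law under which each part comes from its own independent draw of (1). Put $b_0=1$ and
$$
b_r=\frac1{r!}\sum_{\pi\text{ partition of }[r]}(-1)^{|\pi|}\,|\pi|!\,\Big(\prod_{B\in\pi}|B|!\Big)\,\mu_\pi . \tag{3}
$$
Up to sign, these are symmetrized Boolean cumulants [6] of the laws $\mu_r$.

**Proposition 1.** *For $f\in\mathcal F$ we have $\boldsymbol\psi_j(\boldsymbol x)=A_{p-1}[\nabla_jf(\boldsymbol x_j,\cdot)](\boldsymbol x_{-j})$. Moreover,*
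$$
A_d^{-1}h(\boldsymbol x)=\sum_{S\subseteq[d]}(|S|+1)\binom d{|S|}^{-1}\int h(\boldsymbol x_S,\boldsymbol y)\,b_{d-|S|}(d\boldsymbol y). \tag{4}
$$
*Consequently $K\le p\sum_{r<p}\|b_r\|$.*

The triangle inequality gives $\|b_r\|\le2^r$, so the loss is at most exponential. What remains is to decide how much of the alternating sum (3) cancels under Gaussian noise.

## 3 Lower Bound for Long Lag Windows

### 3.1 Failure of Cancellation

**Proposition 2.** *Fix $\epsilon\in(0,1)$ and $C_1>0$. There are $c,d_0>0$, depending only on $\epsilon,C_1,\gamma_\pm$, with the following property. If $d\ge d_0$, $m\le C_1\log d$ and $\mathcal I\ge(1+\epsilon)\log d$, then every Borel set $Q\subset\mathbb R^m$ with $\nu(Q)\le m^{-1/4}$ satisfies*
$$
|b_d|\big((Q^c)^d\big)\ge e^{cd}.
$$

Just above the threshold, the mutual information between two blocks is less than $\log d$. The proof therefore uses partitions into clusters of a large fixed size. It shows that such a partition, together with all its competitors of either sign, still contributes a definite amount to (3). The induction used for this is the one familiar from polymer models [7].

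### 3.2 Accurate Models with Hidden Features

**Theorem 1.** *Assume (1) and fix $\epsilon>0$. There are $c,p_0>0$, depending only on $\epsilon,\gamma_\pm$, such that the following holds whenever $p\ge p_0$ and $\mathcal I\ge(1+\epsilon)\log p$. Let $f^*(\boldsymbol x)=\sum_{j\in\mathcal S_1}\boldsymbol\beta_j^\top\boldsymbol x_j$, with all $\boldsymbol\beta_j\ne0$ and $|\mathcal S_1|\le p/2$. Then there is a smooth $f\in\mathcal F$ with*
$$
\|f-f^*\|_{L^2}\le p^{-c}\sum_{j\in\mathcal S_1}\|\boldsymbol\beta_j\|
$$
*such that every $j\in\mathcal S_1$ satisfies*
$$
\|\nabla_jf-\boldsymbol\beta_j\|_{L^2}\le p^{-c}\|\boldsymbol\beta_j\|,\qquad \|\boldsymbol\psi_j\|_\infty\le e^{-cp}\|\boldsymbol\beta_j\| .
$$
*In particular, $K\ge e^{cp}/2$.*

Theorem 1 shows that the linear identity of [1] has no extension to $\mathcal F$ with subexponential loss in this regime. For bounded $\sum_j\|\boldsymbol\beta_j\|$, the model has vanishing excess risk, so it lies in a Rashomon set of the kind discussed in [1, Appendix D]. That discussion concerns null features that receive attribution. Here the relevant features lose theirs, although the ordinary fitted derivative recovers their coefficients.

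Applying the theorem to a subset of the blocks gives a bound for shorter windows.

**Corollary 1.** *Assume (1) and fix $\epsilon>0$. There is $c=c(\epsilon,\gamma_\pm)>0$ such that*
$$
K\ge\exp\big(c\min\{p,\ e^{\mathcal I/(1+\epsilon)}\}\big)
$$
*whenever the minimum exceeds a constant depending only on $\epsilon,\gamma_\pm$.*

Since $\mathcal I$ is of order $m$, this bound grows doubly exponentially in the window length until it becomes exponential in $p$.

## 4 Matching Threshold for Short Lag Windows

### 4.1 Subexponential Loss

**Theorem 2.** *Assume (1) and fix $\epsilon,\eta>0$. There is $p_0=p_0(\epsilon,\eta,\gamma_\pm)$ such that $K\le e^{\eta p}$ whenever $p\ge p_0$ and $\mathcal I\le(1-\epsilon)\log p$.*

Theorem 2 shows that the threshold in Theorem 1 is sharp, including its leading constant. The proof replaces the factor distribution by one with $o(p)$ atoms, following the idea of channel resolvability [8]. We control the replacement error through its values on a class of product test functions. We then show that high powers of the error are small in total variation, which suffices for inversion.

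### 4.2 Permutation SHAP Gaussian Mirror

PSGM fits a model to the $2p$ mirror blocks $U_j,V_j$. It averages their SHAP derivatives $\boldsymbol\psi_j^\pm$ over explained points to obtain $\bar{\boldsymbol\psi}_j^\pm$, and forms
$$
M_j=\operatorname{sign}\langle\bar{\boldsymbol\psi}_j^+,\bar{\boldsymbol\psi}_j^-\rangle\,\big(\|\bar{\boldsymbol\psi}_j^+\|+\|\bar{\boldsymbol\psi}_j^-\|\big).
$$
We take exact SHAP derivatives and $U_j,V_j=X_j\pm Z_j$, with independent $Z_j\sim N(0,I_m)$. This idealized perturbation makes the branches exactly independent given the factor. Put $\mathcal I'=\frac12\log\det(I_m+\Gamma/2)$.

**Corollary 2.** *In this setting, fix $\epsilon>0$ and let $p\to\infty$.*

1. *Suppose $\mathcal I'\ge(1+\epsilon)\log p$, and let $f^*$ be as in Theorem 1. Some smooth bounded model of the mirrored input has $L^2$ error at most $p^{-c}\sum_j\|\boldsymbol\beta_j\|$ and satisfies $|M_j|\le e^{-cp}\|\boldsymbol\beta_j\|$ for every relevant $j$ and every choice of explained points. Here $c=c(\epsilon,\gamma_\pm)>0$.*
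2. *Suppose $\mathcal I'\le(1-\epsilon)\log p$. For every bounded model with bounded continuous gradient, the gradient in each branch is everywhere at most $e^{o(p)}\|\boldsymbol\psi_j^\pm\|_\infty$ in norm.*

## 5 Conclusion and Limitations

In the lagged Gaussian one-factor design, Permutation SHAP derivatives can understate a feature's effect exponentially once a block carries more than $\log p$ nats about the factor. They cannot do so below this level, up to a factor $1\pm\epsilon$ in the threshold.

The results have several limitations. They are asymptotic and worst-case, and they concern exact SHAP derivatives before Monte Carlo sampling and smoothing. The hiding model is constructed, and we do not show that training finds it or give a useful bound on its derivatives in the null blocks. We make no claim about the FDR of a trained network or about the experiments with $m=5$ in [1]. The exponential rate above the threshold, the exact order below it, and designs with unequal loadings remain open here.

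## Appendix A: Proof of Theorems and Propositions

### A.1 Proof of Proposition 1

The second term in $\Phi_j$ does not involve $\boldsymbol x_j$. Differentiating the first under the expectation gives the formula for $\boldsymbol\psi_j$.

A uniform ordering restricted to a subset is uniform. Hence
$$
A_dg=A_rg\quad\text{if }g\text{ depends on only }r\text{ of the blocks.} \tag{5}
$$
For $S\subseteq[d]$ and a partition $\pi$ of $[d]\setminus S$, let $T_{S,\pi}h(\boldsymbol x)=\int h(\boldsymbol x_S,\boldsymbol y)\,\mu_\pi(d\boldsymbol y)$. The operator on the right of (4) is
$$
\mathcal B=\sum_{S,\pi}(-1)^{|\pi|}\frac{(|S|+1)!\,|\pi|!\prod_{B\in\pi}|B|!}{d!}\,T_{S,\pi}.
$$
By (5), with an empty part omitted,
$$
A_dT_{S,\pi}=\sum_{R\subseteq S}\frac{|R|!\,|S\setminus R|!}{(|S|+1)!}\,T_{R,\pi\cup\{S\setminus R\}}.
$$
Fix $(R,\sigma)$ with $|\sigma|=k\ge1$, and put $\omega=|R|!\prod_{B\in\sigma}|B|!/d!$. The coefficient of $T_{R,\sigma}$ in $A_d\mathcal B$ receives $(-1)^kk!\,\omega$ from $(S,\pi)=(R,\sigma)$. It receives $(-1)^{k-1}(k-1)!\,\omega$ from each of the $k$ pairs $(R\cup B,\sigma\setminus\{B\})$. These contributions cancel. The identity $T_{[d],\emptyset}$ has coefficient one, so $A_d\mathcal B=I$.

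The finitely many operators $T_{S,\pi}$ are closed under composition. They span a finite-dimensional algebra, in which a right inverse is also a left inverse. This proves (4). Applying (4) to $\boldsymbol v^\top\boldsymbol\psi_j(\boldsymbol x_j,\cdot)$ for unit vectors $\boldsymbol v$ gives the bound on $K$. ∎

### A.2 Proof of Proposition 2

Constants and $o(\cdot)$ terms depend only on $\epsilon,C_1,\gamma_\pm$. The assumptions give $m\asymp\log d$. Let $D(s)=\frac12\log\det(I_m+s\Gamma)$. This function is concave, with $D(1)=\mathcal I$ and $D(s)\le\frac m2\log(1+s\gamma_+)$. Fix an integer $L\ge2$ so large that
$$
\frac{D(l)}l\le\frac\epsilon4\log d\quad(l=L,L+1),\qquad \Big(\frac{2e}{L\gamma_-}\Big)^{m/2}\le d^{-2}. \tag{6}
$$
Write $d=k_1L+k_2(L+1)$ with $|k_1-k_2|\le2L+1$. Put $k=k_1+k_2$ and $C_0=10(L+1)$.

Let $\sigma$ be a partition of $[d]$ with $k_1$ parts of size $L$ and $k_2$ parts of size $L+1$. We call its parts *clusters*. For an index $i$ in a cluster $a$, and for any nonempty set $B$, define
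$$
l_i=|a|,\qquad\lambda_i=(d\,|a|!\,\ell_a)^{1/|a|},\qquad w_B=\frac{d\,|B|!\,\ell_B}{\prod_{i\in B}\lambda_i}.
$$
Every cluster has $w_a=1$. We say that $\sigma$ *dominates* at $\boldsymbol x$ if
$$
\sum_{B\ni i,\ B\notin\sigma}(2C_0)^{|B|}w_B\le\frac1{11}\qquad\text{for every }i. \tag{7}
$$
In that case $w_B<1$ for all $B\notin\sigma$, so $\sigma$ is the unique maximizer of $\prod_{B\in\pi}d\,|B|!\,\ell_B$ over partitions $\pi$. At most one $\sigma$ can therefore dominate at a given $\boldsymbol x$.

**Step 1: domination prevents cancellation.** Suppose that $\sigma$ dominates at $\boldsymbol x$. For $t>0$, put
$$
w_B(t)=w_B\,(t/d)^{1-\sum_{i\in B}1/l_i}.
$$
For a set $\mathcal A\subseteq\sigma$ of clusters, put
$$
\Xi_{\mathcal A}(t)=\sum_{\pi\text{ partition of }\bigcup\mathcal A}(-1)^{|\pi|-|\mathcal A|}\prod_{B\in\pi}w_B(t),\qquad\Xi_\emptyset=1.
$$
Let $\Xi^+_{\mathcal A}$ be the same sum without signs. Since $|\pi|!=\int_0^\infty t^{|\pi|}e^{-t}dt$, formula (3) becomes
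$$
\frac{db_d}{d\nu^{\otimes d}}(\boldsymbol x)=(-1)^k\,\frac{k!\prod_{a\in\sigma}|a|!\,\ell_a}{d!}\int_0^\infty\frac{t^ke^{-t}}{k!}\,\Xi_\sigma(t)\,dt. \tag{8}
$$

Let $t\in J=[k/10,2d]$, so that $w_B(t)\le C_0^{|B|}w_B$. We prove by induction on $|\mathcal A|$ that
$$
0.9\le\Xi_{\mathcal A}/\Xi_{\mathcal A\setminus\{a\}}\le1.1\qquad(a\in\mathcal A). \tag{9}
$$
Partitions that have $a$ as a part contribute $\Xi_{\mathcal A\setminus\{a\}}$.

Explore any other partition as follows. Start with $\mathcal C=\{a\}$. Reveal the part containing the smallest uncovered index of $\bigcup\mathcal C$, and add to $\mathcal C$ every cluster that this part meets. Repeat until $\bigcup\mathcal C$ is covered. None of the revealed parts $B_1,\dots,B_s$ is a cluster, and $|\mathcal C|\le\sum_n|B_n|$. The unrevealed parts form an arbitrary partition of $\bigcup(\mathcal A\setminus\mathcal C)$.

By induction, $0<\Xi_{\mathcal A\setminus\mathcal C}\le2^{|\mathcal C|}\Xi_{\mathcal A\setminus\{a\}}$. Each revealed part contains an index determined by the earlier ones, so (7) gives
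$$
\Big|\frac{\Xi_{\mathcal A}}{\Xi_{\mathcal A\setminus\{a\}}}-1\Big|\le\sum_{s\ge1}\ \sum_{B_1,\dots,B_s}\ \prod_{n=1}^s(2C_0)^{|B_n|}w_{B_n}\le\sum_{s\ge1}11^{-s}=0.1 .
$$
This proves (9). The same argument applies to $\Xi^+$. Hence $0.9^k\le\Xi_\sigma\le\Xi_\sigma^+\le1.1^k$ on $J$.

Outside $J$, we use that $t^k\Xi_\sigma^+(t)$ is a polynomial of degree at most $d$ with nonnegative coefficients. The range $t<k/10$ contributes at most $(1.1k/10)^k/k!\le3^{-k}$ in absolute value to the integral in (8). For $t>2d$ we have $(t/2d)^d\le e^{(t-2d)/2}$. Since $d/k\ge2$, this range contributes at most
$$
\frac{2e^{-2d}(2.2d)^k}{k!}\le2\Big(2.2e\,\frac dk\,e^{-2d/k}\Big)^k\le2\cdot3^{-k}.
$$
The density $t^ke^{-t}/k!$ has mass $1-o(1)$ on $J$. The integral in (8) is therefore at least $0.9^k/2$ for large $d$.

There are $d!/(k_1!\,k_2!\prod_a|a|!)$ choices of $\sigma$, and their domination events are disjoint. Integrating (8) over these events gives
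$$
|b_d|\big((Q^c)^d\big)\ge\frac{0.9^k}2\binom k{k_1}\,\alpha,\qquad\alpha=\mu_\sigma\big(\sigma\text{ dominates and all }\boldsymbol x_i\notin Q\big). \tag{10}
$$

**Step 2: most clusters satisfy (7).** Generate a larger system of $2k_1$ clusters of size $L$ and $2k_2$ clusters of size $L+1$, each from its own draw of (1). Define $\lambda_i$ and $w_B$ as before, with the same number $d$. Put $R=2\sqrt{1+\gamma_+}$. Call a cluster $a$ *typical* if its points lie outside $Q$, have norm at most $R\sqrt m$, and satisfy
$$
\big|\log\ell_B-|B|\,\mathcal I+D(|B|)\big|\le m^{2/3}\qquad\text{for all nonempty }B\subseteq a.
$$
For such $B$, the variable $\log\ell_B$ has mean $|B|\mathcal I-D(|B|)$. In an eigenbasis of $\Gamma$, it is a sum of $m$ independent terms of bounded variance. A cluster is thus typical with probability $1-o(1)$.

In a typical cluster of size $l$, (6) gives $\lambda_i\ge d^{1+\epsilon/2}$. Its subsets satisfy $\log w_B=W(|B|)+o(\log d)$, where
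$$
W(s)=\log d-D(s)-\frac sl\big(\log d-D(l)\big).
$$
The function $W$ is convex, with $W(l)=0$ and $W(1)\le-\frac{3\epsilon}4\log d$. Hence $W(s)\le-\frac{3\epsilon}{4L}\log d$ for $1\le s\le l-1$, and
$$
w_B=o(1)\quad\text{for nonempty proper subsets }B\text{ of a typical cluster.} \tag{11}
$$

Call a set *admissible* if it meets only typical clusters. Call a cluster *good* if it is typical and (7), summed over admissible sets only, holds for each of its indices. We show that a fixed cluster $a$ is good with probability $1-o(1)$, treating large and small sets separately.

*Large sets.* On the ball $\|\boldsymbol x\|\le R\sqrt m$, formula (2) gives $\ell(\boldsymbol x\mid\boldsymbol u)\le d^{O(1)}$. Projecting $\boldsymbol u$ onto this ball can only increase $\ell(\boldsymbol x\mid\boldsymbol u)$. Take a net $\mathcal N$ of the ball with mesh $\epsilon\sqrt m/(16RC_1)$ and size $d^{O(1)}$. Then every $\boldsymbol u\in\mathbb R^m$ has some $\boldsymbol u'\in\mathcal N$ with $\ell(\cdot\mid\boldsymbol u)\le d^{\epsilon/8}\ell(\cdot\mid\boldsymbol u')$ on the ball.

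For $\boldsymbol u'\in\mathcal N$, let
$$
T=\sum_{i\le2d}\min\{1,\ \ell(\boldsymbol x_i\mid\boldsymbol u')/d^{1+\epsilon/8}\}.
$$
Its mean is at most $2d^{-\epsilon/8}$, and it is a sum of independent cluster contributions in $[0,L+1]$. For $n_0\ge6$, the Chernoff bound gives
$$
\mathbb P(T\ge n_0)\le d^{-\epsilon n_0/(8L+8)}.
$$
Choose a constant $n_0$ such that, with probability $1-o(1)$, we have $T<n_0$ throughout $\mathcal N$.

On this event, fix any $\boldsymbol u$ and consider the points of typical clusters. After at most $n_0$ exceptional points are removed, their values $\ell(\boldsymbol x_i\mid\boldsymbol u)$ sum to at most $n_0d^{1+\epsilon/4}$. Sum the products of these values over ordered $n$-tuples of distinct indices, first choosing the positions of the exceptional points. Integrating over $\boldsymbol u$ gives
$$
\sum_{B\text{ admissible},\ |B|=n}n!\,\ell_B\le d^{C}\,(2n_0d^{1+\epsilon/4})^n,
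$$
with $C$ independent of $n$. Since $\lambda_i\ge d^{1+\epsilon/2}$, sets of size $n$ contribute at most $d^{C+1}(4C_0n_0d^{-\epsilon/4})^n$ to (7). For a large constant $n_1$, all sizes above $n_1$ together contribute $o(1)$.

*Small sets.* Fix $i\in a$. Suppose that $B\ni i$ is not a cluster, has size at most $n_1$, and meets $\tau$ clusters in pieces $B_1,\dots,B_\tau$. There are $O(d^{\tau-1})$ such sets, and
$$
w_B\le n_1!\,d^{1-\tau}\,\varrho_B\prod_{s=1}^\tau w_{B_s},\qquad\varrho_B=\frac{\ell_B}{\prod_s\ell_{B_s}}.
$$
The ratio $\varrho_B$ is the density of $\mu_{|B|}$ with respect to the actual law of $\boldsymbol x_B$, so it has mean one. If some piece is a proper subset of its cluster, (11) gives
$$
\mathbb E[w_B\mathbf 1\{B\text{ admissible}\}]=o(d^{1-\tau}).
$$

Otherwise $B$ is a union of at least two clusters, including $a$. Call $a$ *isolated* if its sample mean is at squared distance more than $4m/L$ from every other cluster mean. The difference of two independent cluster means has covariance at least $2\gamma_-I_m$. By (6) and the bound $\mathbb P(\chi_m^2\le\theta m)\le(e\theta)^{m/2}$, the cluster $a$ is isolated with probability $1-o(1)$. Under $\mu_{|B|}$ the factor cancels, and the difference has covariance at most $(2/L)I_m$. Hence
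$$
\mathbb E[\varrho_B\mathbf 1\{a\text{ isolated}\}]\le\mathbb P(\chi^2_m>2m)=o(1).
$$
Summing over $B$ and using Markov's inequality, the small admissible sets contribute $o(1)$ to (7) in probability. Each cluster is therefore good with probability at least $1-\delta_d$, for some $\delta_d\to0$.

**Step 3: all clusters satisfy (7) with probability $e^{-o(k)}$.** Put $k_0=\lceil4\delta_dk\rceil=o(k)$. By Markov's inequality, with probability at least $1/2$ at most $k_0$ of the $2k$ clusters fail to be good. We can then choose $k_1$ good clusters among the first $k_1+k_0$ of size $L$, and $k_2$ among the first $k_2+k_0$ of size $L+1$.

The chosen subsystem avoids $Q$. It also satisfies (7), because deleting clusters only deletes terms from that sum. Each fixed subsystem has law $\mu_\sigma$, so a union bound gives
$$
\alpha\ge\tfrac12\binom{k+k_0}{k_0}^{-2}=e^{-o(k)}.
$$
Since $\binom k{k_1}=2^{k-o(k)}$, the right side of (10) is at least $1.8^ke^{-o(k)}$. The claim follows from $k\ge d/(L+1)$. ∎

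### A.3 Proof of Theorem 1

We may assume $\epsilon<1$. After rotating all blocks, we may also assume that $\Gamma$ is diagonal. Let $m'\le m$ be the smallest integer with
$$
\tfrac12\sum_{l\le m'}\log(1+\Gamma_{ll})\ge(1+\epsilon)\log p.
$$
Then $m'\asymp\log p$. The objects $b_r,Q_\xi,h_\xi,g_\xi,\chi_\xi$ below use only the first $m'$ coordinates of each block. Reserve $d=\lfloor p/2\rfloor$ blocks outside $\mathcal S_1$.

**Step 1: bounded functions that $A$ almost annihilates.** For $\xi\in\{\pm1\}^{m'}$, let
$$
Q_\xi=\{\boldsymbol x:\langle\xi,\boldsymbol x\rangle\ge(m')^{3/4}\}.
$$
Chebyshev's inequality gives $\nu(Q_\xi)\le(1+\gamma_+)/\sqrt{m'}$. Put $v_r=|b_r|((Q_\xi^c)^r)$, with $v_0=1$. By Proposition 2, $v_d\ge e^{2c_0d}$ for a constant $c_0>0$. Choose $r\le d$ to maximize $e^{-c_0r}v_r$. Then
$$
v_r\ge e^{c_0d},\qquad v_{r-s}\le e^{-c_0s}v_r\quad(0\le s\le r).
$$
The set $(Q_\xi^c)^r$ is open. There is therefore a smooth function $h_\xi$, compactly supported in it, with $\int h_\xi\,db_r=1$ and $|h_\xi|\le2/v_r$.

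Define $g_\xi=A_r^{-1}h_\xi$ on the first $r$ reserved blocks. By (4), it is smooth with bounded derivatives. By (5),
$$
\|A_{p-1}g_\xi\|_\infty\le2e^{-c_0d}. \tag{12}
$$
Let $\theta_\xi(\boldsymbol x)$ be the fraction of these $r$ blocks that lie outside $Q_\xi$. In (4), the term $S=\emptyset$ equals one. A term with $|S|=s\ge1$ vanishes unless all blocks in $S$ lie outside $Q_\xi$, which happens for at most a fraction $\theta_\xi$ of such sets. Hence
$$
|g_\xi-1|\le2\theta_\xi\sum_{s\ge1}(s+1)e^{-c_0s}\le C\theta_\xi. \tag{13}
$$

**Step 2: the model.** For $j\in\mathcal S_1$, put $t_j=\boldsymbol\beta_j^\top\boldsymbol x_j/\|\boldsymbol\beta_j\|$ and
$$
\varphi_j=p\tanh(t_j/p),\qquad\chi_\xi(\boldsymbol x_j)=\prod_{l\le m'}\frac{1+\xi_l\tanh x_{j,l}}2 .
$$
Then $\sum_\xi\chi_\xi=1$ and $\|\nabla\chi_\xi\|\le2\sqrt{m'}\,\chi_\xi$. Define
$$
f(\boldsymbol x)=\sum_{j\in\mathcal S_1}\|\boldsymbol\beta_j\|\,\varphi_j(\boldsymbol x_j)\sum_\xi\chi_\xi(\boldsymbol x_j)\,g_\xi(\boldsymbol x).
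$$
This is a smooth element of $\mathcal F$. The functions $g_\xi$ involve no relevant block, so Proposition 1 and (12) give
$$
\|\boldsymbol\psi_j\|_\infty=\|\boldsymbol\beta_j\|\,\Big\|\sum_\xi\nabla(\varphi_j\chi_\xi)\,A_{p-1}g_\xi\Big\|_\infty\le2(1+2p\sqrt{m'})\,e^{-c_0d}\,\|\boldsymbol\beta_j\|.
$$
This is at most $e^{-cp}\|\boldsymbol\beta_j\|$ for small $c$ and large $p$.

**Step 3: accuracy.** Let $\delta_j=\sum_\xi\chi_\xi(X_j)\,|g_\xi(X)-1|$. Draw $\xi$ with probabilities $\chi_\xi(X_j)$, and let $i$ be a reserved block. By (13) and exchangeability,
$$
\delta_j\le C,\qquad\mathbb E\delta_j\le C\,\mathbb P(X_i\notin Q_\xi).
$$
The variables $\xi_lX_{i,l}$ are independent across $l$ and uniformly sub-Gaussian. Gaussian integration by parts gives their means,
$$
\mathbb E[X_{i,l}\tanh X_{j,l}]=\Gamma_{ll}\,\mathbb E\operatorname{sech}^2X_{j,l},
$$
which are bounded below by a positive constant. The sub-Gaussian Hoeffding inequality then gives $\mathbb E\delta_j\le Ce^{-c_1m'}\le p^{-c_2}$.

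The $j$th summand of $f$ differs from $\boldsymbol\beta_j^\top X_j$ by at most $\|\boldsymbol\beta_j\|(|t_j|^3/p^2+|t_j|\delta_j)$. Similarly,
$$
\|\nabla_jf-\boldsymbol\beta_j\|\le\|\boldsymbol\beta_j\|\big(t_j^2/p^2+(1+2\sqrt{m'}\,|t_j|)\,\delta_j\big).
$$
The variable $t_j$ is centered Gaussian with variance at most $1+\gamma_+$, and $\mathbb E\delta_j^4\le C^3p^{-c_2}$. The Cauchy–Schwarz and triangle inequalities give both $L^2$ bounds. Finally, $\|\nabla_jf\|_\infty\ge\|\boldsymbol\beta_j\|/2$ for large $p$, which gives the bound on $K$. ∎

### A.4 Proof of Corollary 1

Apply Theorem 1 to $p'=\min\{p,\lfloor e^{\mathcal I/(1+\epsilon)}\rfloor\}$ blocks. By (5), adding blocks that the model ignores does not change $\boldsymbol\psi_j$. ∎

### A.5 Proof of Theorem 2

We may assume $\epsilon<1$. The hypothesis gives $m=O(\log p)$. Fix $z=e^{-\eta/2}$, and then an integer $L$ with $2z^L/(1-z)\le1/16$.

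Consider formal sums $a=\sum_{n<p}a_n$, where $a_n$ is a symmetric finite signed measure on $(\mathbb R^m)^n$. Multiply them by the symmetrized tensor product, discarding degrees $p$ and above. This is a commutative algebra with the submultiplicative norm
$$
\|a\|_z=\sum_{n<p}z^n\|a_n\|.
$$
Put $\mathsf M=\sum_{n<p}\mu_n$, with $\mu_0=1$. Expanding $\mathsf M^{-1}=\sum_k(1-\mathsf M)^k$ and comparing with (3) gives $\mathsf M^{-1}=\sum_{r<p}b_r$. By Proposition 1, $K\le pz^{-p}\|\mathsf M^{-1}\|_z$. It therefore suffices to prove
$$
\|\mathsf M^{-1}\|_z\le e^{o(p)}. \tag{14}
$$

**Step 1: truncation.** Put $\Lambda=p^{1-\epsilon/2}$ and $N=\lceil p^{1-\epsilon/4}\rceil$. Divide $[-\log p,\log p]^m$ into $p^m$ equal cubes, and treat the complement as one more cell. There are $H=p^m+1$ cells, and $\log H=O(\log^2p)$.

On each product of two small cubes, let $\tilde\ell=\min\{\Lambda,\inf\ell\}$. Elsewhere let $\tilde\ell=0$. Thus $\tilde\ell(\boldsymbol x\mid\boldsymbol u)$ depends only on the cells of $\boldsymbol x$ and $\boldsymbol u$, and $0\le\tilde\ell\le\min\{\ell,\Lambda\}$.

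By (2), $\log\ell(X_1\mid F)$ has mean $\mathcal I$ and variance at most $2m$, so $\mathbb P(\ell(X_1\mid F)>\Lambda)\to0$. Both $X_1$ and $F$ lie in the large cube with probability $1-o(1)$. Also, $\log\ell$ oscillates by $o(1)$ on each product of small cubes. The subprobability measures $\tilde\nu_{\boldsymbol u}=\tilde\ell(\cdot\mid\boldsymbol u)\,\nu$ therefore have average missing mass
$$
\delta=1-\int\|\tilde\nu_{\boldsymbol u}\|\,P(d\boldsymbol u)\to0.
$$

**Step 2: a factor law with $N$ atoms.** Let $\mathcal H$ consist of the finite sums $a(\boldsymbol u)=\sum_i\theta_i\tilde\ell(\boldsymbol x_i\mid\boldsymbol u)$, with complex coefficients, such that $\sum_i|\theta_i|\le1$ and $\sup|a|\le1$. Put $q(\zeta)=\zeta+\dots+\zeta^L$. Let $P_N$ be the empirical measure of independent draws $\boldsymbol u_1,\dots,\boldsymbol u_N$ from $P$, and put
$$
\kappa=\sup_{a\in\mathcal H}\Big|\int q(a)\,d(P-P_N)\Big|.
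$$

We use the following inequality of Maurer [9]. If $\phi:\mathbb R^2\to\mathbb R$ is $\lambda$-Lipschitz, $a=(a_1,a_2)$ ranges over a class of $\mathbb R^2$-valued functions, and all $\varepsilon$'s are independent uniform signs, then
$$
\mathbb E\sup_a\sum_s\varepsilon_s\phi(a(\boldsymbol u_s))\le\sqrt2\,\lambda\,\mathbb E\sup_a\sum_s\big(\varepsilon_{s1}a_1(\boldsymbol u_s)+\varepsilon_{s2}a_2(\boldsymbol u_s)\big).
$$
The four functions $\pm\operatorname{Re}q$ and $\pm\operatorname{Im}q$ are $L^2$-Lipschitz on the unit disc, and $0\in\mathcal H$. Symmetrization, Maurer's inequality and $\sum_i|\theta_i|\le1$ give
$$
\mathbb E\kappa\le\frac{CL^2}N\,\mathbb E\max_{\boldsymbol x}\Big|\sum_{s\le N}\varepsilon_s\tilde\ell(\boldsymbol x\mid\boldsymbol u_s)\Big|.
$$
The summands are bounded by $\Lambda$. Their variance is at most $\Lambda\int\ell(\boldsymbol x\mid\boldsymbol u)P(d\boldsymbol u)=\Lambda$. Bernstein's inequality over the $H$ cells gives
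$$
\mathbb E\kappa\le CL^2\Big(\sqrt{\frac{\Lambda\log H}N}+\frac{\Lambda\log H}N\Big)\to0 .
$$

Fix points $\boldsymbol u_s$ for which $\kappa\le\mathbb E\kappa$. Decompose $\mathsf M=\mathsf M_0+\Delta+\mathsf E$, where
$$
\mathsf M_0=\sum_{n<p}\int\tilde\nu_{\boldsymbol u}^{\,n}\,dP_N,\qquad\Delta=\sum_{n=1}^L\int\tilde\nu_{\boldsymbol u}^{\,n}\,d(P-P_N).
$$
The degree-$n$ part of $\mathsf E$ has norm at most $n\delta$ for $n\le L$, and at most $2$ otherwise. Hence $\|\mathsf E\|_z\le1/8$ for large $p$.

**Step 3: inverting $\mathsf M_0$.** The function $N^{-1}\sum_{s\le N}(1-\zeta_s)^{-1}$ has real part at least $1/2$ on the open unit polydisc. By Cauchy's estimates, every Taylor coefficient of its $(-j)$th power has modulus at most $2^j$. Substitute $\zeta_s=\tilde\nu_{\boldsymbol u_s}$. At most $p^N$ monomials survive, each of norm at most one. Thus
$$
\|\mathsf M_0^{-j}\|_z\le p^N2^j. \tag{15}
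$$

**Step 4: powers of $\Delta$.** For a probability measure $G$, put $\tilde\ell_G(\boldsymbol x)=\int\tilde\ell(\boldsymbol x\mid\boldsymbol u)\,G(d\boldsymbol u)$. We first bound an integrated maximal likelihood of the type introduced in [10]:
$$
\int\sup_G\prod_{i=1}^n\big(1+\tilde\ell_G(\boldsymbol x_i)\big)\,d\nu^{\otimes n}\le H^N4^n. \tag{16}
$$
Given $G$, let $G'$ be the empirical measure of $N$ draws from it. By the multiplicative Chernoff bound, the inequality $1+\tilde\ell_G\le2(1+\tilde\ell_{G'})$ fails on a given cell with probability at most $\exp\{-N/(8+8\Lambda)\}<1/H$. So it holds everywhere for some $G'$. There are at most $H^N$ functions $\tilde\ell_{G'}$, each with $\nu$-integral at most one. This proves (16).

Now fix $\boldsymbol x_1,\dots,\boldsymbol x_n$ and put $a_\theta=\sum_i\theta_i\tilde\ell(\boldsymbol x_i\mid\cdot)$. At this point, the density of a product $\tilde\nu_{\boldsymbol v_1}\cdots\tilde\nu_{\boldsymbol v_n}$ is $1/n!$ times the coefficient of $\theta_1\cdots\theta_n$ in $\prod_sa_\theta(\boldsymbol v_s)$. By linearity, the density of the degree-$n$ part of $\Delta^j$ is $1/n!$ times the same coefficient in
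$$
\Big(\int q(a_\theta)\,d(P-P_N)\Big)^j.
$$
Let $G$ maximize $\prod_i(1+\tilde\ell_G(\boldsymbol x_i))$. A maximizer exists because there are finitely many cells. As for mixture likelihoods [11], differentiating toward a point mass gives
$$
\sum_{i=1}^n\frac{\tilde\ell(\boldsymbol x_i\mid\boldsymbol u)}{1+\tilde\ell_G(\boldsymbol x_i)}\le n\qquad\text{for all }\boldsymbol u.
$$
Hence $a_\theta\in\mathcal H$ whenever $|\theta_i|\le1/\{n(1+\tilde\ell_G(\boldsymbol x_i))\}$ for all $i$. Cauchy's estimate on this polydisc bounds the absolute density by
$$
\frac{n^n}{n!}\,\kappa^j\prod_i\big(1+\tilde\ell_G(\boldsymbol x_i)\big).
$$
By (16), the degree-$n$ part of $\Delta^j$ has norm at most $H^N(4e)^n\kappa^j$. Only degrees $n\le Lj$ occur, and $(4e)^L\kappa\le1/8$ for large $p$. Therefore
$$
\|\Delta^j\|_z\le pH^N8^{-j}\qquad\text{for all }j\ge0. \tag{17}
$$

**Step 5: conclusion.** The binomial theorem, (17) and $\|\mathsf E\|_z\le1/8$ give $\|(\Delta+\mathsf E)^j\|_z\le pH^N4^{-j}$. Since $\Delta+\mathsf E$ has no degree-zero part,
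$$
\mathsf M^{-1}=\sum_{j<p}(-1)^j\,\mathsf M_0^{-j-1}(\Delta+\mathsf E)^j.
$$
Together with (15), this yields
$$
\|\mathsf M^{-1}\|_z\le4p\,(pH)^N=\exp\{O(p^{1-\epsilon/4}\log^2p)\},
$$
which proves (14). ∎

### A.6 Proof of Corollary 2

The vectors $(E_j\pm Z_j)/\sqrt2$ are independent standard Gaussians. Hence the $2p$ blocks $U_j/\sqrt2$ and $V_j/\sqrt2$ follow (1) with $\Gamma/2$ in place of $\Gamma$. Moreover,
$$
f^*=\sum_{j\in\mathcal S_1}\tfrac12\boldsymbol\beta_j^\top(U_j+V_j)
$$
is linear in at most half of these blocks. Since $\log(2p)\sim\log p$, Theorems 1 and 2 apply with $\epsilon/2$. The first claim follows from $|M_j|\le\|\boldsymbol\psi_j^+\|_\infty+\|\boldsymbol\psi_j^-\|_\infty$, after decreasing $c$ to absorb constant factors. The second claim is Theorem 2 for the mirrored design. ∎
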